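# The Sum of a Finite Family of Equilibrium Problems in Hadamard Manifolds: How Many Members Must Be Kept?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many monotone equilibrium problems on a closed convex subset of a finite dimensional Hadamard manifold. We impose the usual convexity and semicontinuity conditions and assume that a common solution exists. We determine how many of the problems must be kept, in the worst case, together with their sum in order to recover the common solution set. The number is always $0$, $2$ or $\infty$, and the geometry of the manifold decides which. The sum alone always suffices if and only if no geodesic segment carries a nonzero parallel normal Jacobi field. For bifunctions differentiable in the second variable with an interior common solution, we find the exact number on every Hadamard manifold. On a symmetric space it is the rank minus one.

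*2020 Mathematics Subject Classification.* 90C33, 47H05, 53C20.

*Key words and phrases.* Hadamard manifolds, Equilibrium problems, Common solutions, Jacobi fields, Rank.

## 1. Introduction

In 2013, Suwannaut and Kangtunyakarn [12] proposed to solve a finite family of monotone equilibrium problems in a Hilbert space by solving one positive combination of them. For a bifunction $F:\mathcal E\times\mathcal E\to\mathbb R$, write
$$EP(F)=\{x\in\mathcal E: F(x,y)\ge 0\text{ for all }y\in\mathcal E\}.$$
With the weights absorbed into the bifunctions, their proposal rests on the identity
$$EP(F_1+\dots+F_m)=\bigcap_{i=1}^m EP(F_i),\tag{1.1}$$
asserted whenever the right side is nonempty.

In 2020, Ha et al. [7] showed that (1.1) is false, and restored it under an additional condition of paramonotone type. The failure is already visible in $\mathbb R^2$. The bifunctions $\pm(x_1y_2-x_2y_1)$ have the origin as their only equilibrium, while their sum is zero.

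Equilibrium problems on manifolds were studied by Colao et al. [6] and Wang et al. [14]. Recently, extending work of Zhu et al. [15], Patel and Shukla [11] considered the problem of finding a point of
$$\Theta=\bigcap_{i=1}^m EP(F_i)\cap(G+H)^{-1}(0)\cap\bigcap_{i=1}^m \operatorname{Fix}(S_i)\tag{1.2}$$
in a Hadamard manifold $\Sigma$. Here $G,H$ are monotone vector fields and the $S_i$ are nonexpansive. Every step of their algorithm evaluates the resolvents of all $m$ bifunctions.

The planar counterexample is built from affine functions, and the natural substitutes for these on a curved manifold are in general not affine [9]. So we ask: *on a given Hadamard manifold, how much of the family is still needed once its sum is imposed?*

Suppose that $\bigcap_i EP(F_i)\ne\emptyset$. Define the **defect** of the family as the least cardinality of a set $I\subset\{1,\dots,m\}$ such that
$$EP(F_1+\dots+F_m)\cap\bigcap_{i\in I}EP(F_i)=\bigcap_{i=1}^m EP(F_i).$$
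Thus (1.1) means that the defect is zero.

Call a totally geodesic submanifold, possibly very small, *sliding* if it has a parallel unit normal field $N$ such that every plane spanned by $N$ and a tangent vector has zero curvature. Let $s(\Sigma)$ be the largest dimension of a sliding submanifold, and $s_0(\Sigma)$ the largest dimension of a flat one. Under conditions (A1)–(A4) below, which are among those of [11], we prove the following.

* The supremum of the defect is $0$, $2$ or $\infty$, according as $s(\Sigma)$ is $0$, $1$ or at least $2$ (Theorem 3.1). In particular, (1.1) is true in negative curvature, without any Lipschitz, differentiability or paramonotonicity condition.
* For families differentiable in the second variable with a common equilibrium in the interior of $\mathcal E$, the largest defect is exactly $s_0(\Sigma)$ (Theorem 3.2). One may use $s_0(\Sigma)$ random combinations instead of searching for the members to keep.

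For example, consider a family of the second kind on the positive definite $n\times n$ matrices. It is equivalent to $n$ weighted sums, whatever $m$ is, although the dimension is $n(n+1)/2$. Corollary 3.4 gives the consequences for problem (1.2).

The geometric tools have classical sources. Parallel Jacobi fields along complete geodesics define the rank of Ballmann, Brin and Eberlein [1]. The link between affine functions and flat factors is due to Innami [8]. Lytchak and Petrunin [10] used Jacobi fields to restrict the geodesics lying in the boundary of a convex set, and Lemma 2.4 is an argument of that kind for convex functions. The treatment of the mappings $S_i$ follows Bruck's idea [4] for convex combinations. To our knowledge, the defect has not been determined before.

## 2. Preliminaries

Throughout, $\Sigma$ is a Hadamard manifold of finite positive dimension, and $\log_x=\exp_x^{-1}$. The words *convex* and *affine* refer to geodesics. Submanifolds are connected, embedded and without boundary, but need not be complete.

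We write $R_vw=R(w,v)v$, so the Jacobi equation is $J''+R_{\gamma'}J=0$. The operator $R_v$ is symmetric and negative semidefinite. Hence $\langle R_vw,w\rangle=0$ if and only if $R_vw=0$.

**Lemma 2.1** ([2, 13])**.**

1. *The distance is convex on $\Sigma\times\Sigma$.*
2. *A Jacobi field $J$ can be prescribed at two distinct points of a geodesic, and $|J|$ is convex. If $|J|$ is constant on an interval, then $J'=0$ and $R_{\gamma'}J=0$ there.*
3. *A real lower semicontinuous convex function $f$ on a Riemannian manifold is locally Lipschitz. Its directional derivative $f'(x;\cdot)$ is sublinear.*

By (3), a lower semicontinuous affine function has linear directional derivatives, so it is affine in normal coordinates. It is therefore smooth and has a parallel gradient.

By Cheeger and Gromoll [5, Theorem 1.6], a nonempty closed convex set $C$ is the closure of a totally geodesic submanifold $\operatorname{ri}C$ that is relatively open in $C$. We put $\dim C=\dim\operatorname{ri}C$. If $x\in\operatorname{ri}C$, every segment of $C$ ending at $x$ is tangent to $\operatorname{ri}C$ and can be prolonged beyond $x$ within $C$.

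**Lemma 2.2.** *Let $C$ be a nonempty closed convex set.*

1. *For every $x\in C$, the span $V$ of $\log_xC$ has dimension $\dim C$, and $\log_x(\operatorname{ri}C)$ is open in $V$.*
2. *If $K\subset C$ is nonempty, closed and convex, then $\dim K\le\dim C$. If equality holds, an affine function on $C$ that vanishes on $K$ vanishes on $C$.*

*Proof.* (1) Choose $x_n\in\operatorname{ri}C$ tending to $x$ such that the spaces $T_{x_n}\operatorname{ri}C$ converge. They contain $\log_{x_n}C$, so their limit contains $\log_xC$. The submanifold $\log_x(\operatorname{ri}C)$ has the same dimension as this limit, and so is open in it.

(2) Apply (1) to both sets at a point $x\in\operatorname{ri}K$. This gives the inequality. In the case of equality the two spans agree, so every segment of $C$ starting at $x$ has an initial piece in $K$. ∎

**Definition 2.3.** Let $P$ be a totally geodesic submanifold. A section $W$ of $T\Sigma|_P$ is **neutral** if it is parallel along $P$ and $R_vW=0$ for all $v\in TP$. We call $P$ **sliding** if it carries a nonzero neutral field normal to $P$. The numbers $s(\Sigma)$ and $s_0(\Sigma)$ are the largest dimensions of a sliding submanifold and of a flat sliding submanifold, respectively.

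We use the following consequences of the definition.

* A section that is a parallel Jacobi field along each geodesic of $P$ is neutral. Its smoothness is automatic, since locally it is given by radial parallel transport.
* A parallel field $W$ tangent to $P$ is neutral. Indeed, $R(W,v)W=0$ for $v\in TP$, whence $\langle R_vW,W\rangle=0$.
* Neutral fields remain neutral on totally geodesic submanifolds of $P$.

Points are sliding, so $0\le s_0(\Sigma)\le s(\Sigma)<\dim\Sigma$. Each of the two numbers vanishes exactly when no nondegenerate geodesic segment carries a nonzero parallel normal Jacobi field.

**Lemma 2.4.** *Let $f$ be a continuous convex function on an open convex set $U\subset\Sigma$.*

1. *If $f$ is differentiable and is affine on a geodesic segment of $U$, then $\operatorname{grad}f$ is a parallel Jacobi field along that segment.*
2. *If $f$ vanishes on a totally geodesic submanifold $P\subset U$ and is negative somewhere in $U$, then $P$ is sliding.*

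*Proof.* Let $f$ be affine along a nonconstant geodesic $\gamma:[0,1]\to U$. Let $J$ be the Jacobi field of a geodesic variation $\gamma_\varepsilon$. For small $\varepsilon>0$, the function $(f\circ\gamma_\varepsilon-f\circ\gamma)/\varepsilon$ is convex. Since $f$ is locally Lipschitz, passing to the limit shows that
$$t\mapsto f'(\gamma(t);J(t))\quad\text{is convex on }[0,1].\tag{2.1}$$

(1) Put $W=\operatorname{grad}f\circ\gamma$. By (2.1) for $\pm J$, the function $\langle W,J\rangle$ is affine for every Jacobi field $J$. Jacobi fields provide local frames, so $W$ is smooth. Differentiating twice gives
$$\langle W''-R_{\gamma'}W,J\rangle+2\langle W',J'\rangle=0.$$
The values of $J$ and $J'$ at a given time are arbitrary. Hence $W'=0$, and then $R_{\gamma'}W=0$.

(2) For $x\in P$ put $\sigma(x)=-\min_{|v|\le1}f'(x;v)$. Since $x$ does not minimize $f$, we have $\sigma(x)>0$. By sublinearity and strict convexity of the unit ball, the minimum is attained at exactly one vector $N(x)$, and $|N(x)|=1$.

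The derivative $f'(x;\cdot)$ vanishes on $T_xP$. By sublinearity, the normal component of $N(x)$ is therefore also a minimizer. Thus $N(x)\perp T_xP$.

Let $\gamma:[0,1]\to P$ be a nonconstant geodesic. First take $J(0)=N(\gamma(0))$ and $J(1)=0$. Then $|J(t)|\le1-t$, and (2.1) gives
$$-(1-t)\sigma(\gamma(t))\le f'(\gamma(t);J(t))\le-(1-t)\sigma(\gamma(0)).$$
So $\sigma(\gamma(t))\ge\sigma(\gamma(0))$ for $t<1$. Segments of $P$ can be reversed and slightly prolonged. Hence $\sigma$ is constant along $\gamma$.

Next take $J(0)=N(\gamma(0))$ and $J(1)=N(\gamma(1))$. Then $|J|\le1$ and $f'(\gamma(t);J(t))\le-\sigma$. Uniqueness forces $J(t)=N(\gamma(t))$. Thus $|J|=1$, and $J$ is parallel by Lemma 2.1(2). Therefore $N$ is neutral. ∎

The next lemma allows $C$ to lie in the boundary of the domain, where a convex function can have infinite slope.

**Lemma 2.5.** *Let $C\subset\mathcal E$ be nonempty closed convex sets. Let $f,g:\mathcal E\to\mathbb R$ be convex and lower semicontinuous, with $f=g=0$ on $C$ and $f+g\ge0$ on $\mathcal E$. If $f$ takes a negative value, then $\operatorname{ri}C$ is sliding.*

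*Proof.* Fix $x\in\operatorname{ri}C$. We first find $L>0$ with
$$f(y)\ge-L\,d(x,y)\qquad(y\in\mathcal E).\tag{2.2}$$
Let $V$ be the span of $\log_x\mathcal E$. By Lemma 2.2, the set $\log_x(\operatorname{ri}\mathcal E)$ contains a closed ball of $V$, say with centre $v_0$ and radius $2\rho$. By Lemma 2.1(3), some $M>0$ bounds $f$ and $g$ from above on the exponential image of this ball.

Let $y\in\mathcal E$ satisfy $d(x,y)=\rho t$, with $t>0$ small. Put $z=\exp_x(tv_0)$, and let $w\in\mathcal E$ be the midpoint of $y$ and $z$. The midpoint map is smooth, so uniformly in $y$,
$$\log_xw=\tfrac12(\log_xy+tv_0)+O(t^2).$$
Hence $\log_xw=\frac t2v$ with $v\in V$ and $|v-v_0|\le2\rho$. Convexity gives $f(z)\le tM$ and $g(w)\le tM/2$. Therefore
$$f(y)\ge2f(w)-f(z)\ge-2g(w)-f(z)\ge-2tM.$$
This proves (2.2) near $x$ with $L=2M/\rho$. Convexity along segments from $x$ extends it to all of $\mathcal E$.

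Now define
$$\tilde f(y)=\inf_{z\in\mathcal E}\{f(z)+L\,d(y,z)\}\qquad(y\in\Sigma).$$
By (2.2) and Lemma 2.1(1), this function is finite, Lipschitz and convex. Moreover, $\tilde f\le f$ on $\mathcal E$ and $\tilde f(x)=0$. So $\tilde f|_C$ attains its maximum at $x$. Since segments of $C$ can be prolonged beyond $x$, convexity gives $\tilde f=0$ on $C$. Lemma 2.4(2) applied to $\tilde f$ finishes the proof. ∎

Our lower bounds use a converse construction.

**Lemma 2.6.** *Let $P$ be a totally geodesic submanifold of positive codimension, and let $o\in P$. Let $u_1,\dots,u_l$ be smooth near $o$, with gradients that are neutral along $P$. Then there are a closed ball $B$ about $o$ and a smooth function $g\ge0$ on $B$, with zero set $P\cap B$, such that $g+\sum_jc_ju_j$ is convex on $B$ whenever all $|c_j|\le1$.*

*Proof.* Take coordinates $(\xi,\zeta)$ centred at $o$ in which $P=\{\zeta=0\}$. Dots denote derivatives along an arbitrary geodesic. Put
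$$Q=|\zeta|^2|\dot\xi|^2+|\dot\zeta|^2.$$

First we show that $|\ddot u|=O(Q)$ near $o$ for each $u=u_j$. The function $w\mapsto\operatorname{Hess}u(w,w)$ vanishes on $TP$. Let $w_\varepsilon$ be a smooth curve in $T\Sigma$ with $w_0\in TP$. Let $\gamma_\varepsilon$ be the geodesic with initial velocity $w_\varepsilon$, and let $J$ be the variation field. Then
$$\frac{d}{d\varepsilon}\Big|_{0}\operatorname{Hess}u(w_\varepsilon,w_\varepsilon)=\langle\operatorname{grad}u,J\rangle''(0)=-\langle R_{w_0}\operatorname{grad}u,J(0)\rangle=0.$$
So this function vanishes, together with its differential, on $\{\zeta=0,\ \dot\zeta=0\}$. As a quadratic form in $(\dot\xi,\dot\zeta)$, it thus has $\dot\xi\dot\xi$ coefficients of order $|\zeta|^2$ and $\dot\xi\dot\zeta$ coefficients of order $|\zeta|$. This proves the claim.

Since $P$ is totally geodesic, the geodesic equations give, near $o$,
$$|\ddot\xi|\le c\big(|\dot\xi|^2+|\dot\zeta|^2\big),\qquad|\ddot\zeta|\le c\big(|\zeta||\dot\xi|^2+|\dot\xi||\dot\zeta|+|\dot\zeta|^2\big).$$
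Put $c'=2c+4c^2$. For $8c|\zeta|\le1$ it follows that
$$\frac{d^2}{dt^2}|\zeta|^2\ge\tfrac32|\dot\zeta|^2-c'|\zeta|^2|\dot\xi|^2.$$
Let $g_0=\big(1+(c'+1)|\xi|^2\big)|\zeta|^2$. Where the first factor is at most $2$, the product rule yields
$$\ddot g_0\ge\tfrac32|\dot\zeta|^2+2|\zeta|^2|\dot\xi|^2-O(|\xi|)\,Q.$$
Thus $\ddot g_0\ge Q$ on a small ball. A large multiple of $g_0$ has the required properties. ∎

Let $\mathcal E\subset\Sigma$ be nonempty, closed and convex. We consider bifunctions $F:\mathcal E\times\mathcal E\to\mathbb R$ such that, for all $x,y\in\mathcal E$:

* **(A1)** $F(x,x)=0$;
* **(A2)** $F(x,y)+F(y,x)\le0$;
* **(A3)** $F(\cdot,y)$ is upper semicontinuous;
* **(A4)** $F(x,\cdot)$ is convex and lower semicontinuous.

These conditions are preserved by nonnegative combinations. For bounded $\mathcal E$ they are equivalent to the six conditions imposed in [11]. The following is Minty's lemma; compare [3, 6].

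**Lemma 2.7.** *Under (A1)–(A4), $EP(F)=\{x\in\mathcal E:F(y,x)\le0\text{ for all }y\in\mathcal E\}$. In particular, $EP(F)$ is closed and convex, and $F$ vanishes on $EP(F)\times EP(F)$.*

*Proof.* One inclusion is (A2). For the other, let $x$ belong to the right side, and let $y_t$ be the geodesic from $x$ to $y$. Then
$$0=F(y_t,y_t)\le(1-t)F(y_t,x)+tF(y_t,y)\le tF(y_t,y).$$
Divide by $t$, let $t\to0$ and use (A3). ∎

**Lemma 2.8.** *Let $F_1,\dots,F_m$ satisfy (A1)–(A4), let $p\in\bigcap_iEP(F_i)$, and put $C=EP(\sum_iF_i)$. On $C\times C$, each $F_i$ is antisymmetric and affine in each variable. Also $F_i(x,p)=0$ for $x\in C$.*

*Proof.* By Lemma 2.7, $\sum_iF_i=0$ on $C\times C$. The nonpositive numbers $F_i(x,y)+F_i(y,x)$ thus have sum zero, so all of them vanish. The convex functions $F_i(x,\cdot)|_C$ have sum zero, so all of them are affine. Finally, $p\in C$, and the numbers $F_i(x,p)=-F_i(p,x)\le0$ have sum zero. ∎

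## 3. Main Results

We call $(\mathcal E;F_1,\dots,F_m)$ an **admissible family** on $\Sigma$ if

(i) $\mathcal E\subset\Sigma$ is nonempty, closed and convex;

(ii) each $F_i:\mathcal E\times\mathcal E\to\mathbb R$ satisfies (A1)–(A4);

(iii) the set $Z=\bigcap_iEP(F_i)$ is nonempty.

We call the family **regular** if, in addition,

(iv) $Z$ meets $\operatorname{int}\mathcal E$, and every $F_i(x,\cdot)$ is differentiable on $\operatorname{int}\mathcal E$.

We write $C=EP(F_1+\dots+F_m)$, and $F_\lambda=\sum_i\lambda_iF_i$ for $\lambda\in[0,\infty)^m$.

**Theorem 3.1.** *The supremum of the defect over all admissible families on $\Sigma$ is*
$$0\ \text{ if }s(\Sigma)=0,\qquad 2\ \text{ if }s(\Sigma)=1,\qquad \infty\ \text{ if }s(\Sigma)\ge2.$$
*It is unchanged if one allows only compact sets $\mathcal E$ and smooth bifunctions.*

*In particular, (1.1) holds for all admissible families if and only if no nondegenerate geodesic segment of $\Sigma$ carries a nonzero parallel normal Jacobi field.*

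*Proof.* Fix $p\in Z$ and put $K_i=C\cap EP(F_i)$. These are closed convex sets with intersection $Z$.

**Step 1.** We show that
$$K_i\ne C\quad\Longrightarrow\quad s(\Sigma)\ge\max\{1,\dim K_i\}.\tag{3.1}$$
Suppose $K_i\ne C$. Since $K_i$ is closed, there is $x\in\operatorname{ri}C\setminus K_i$. Then $x\ne p$, so $\dim C\ge1$. Put
$$f=F_i(x,\cdot),\qquad g=\sum_{j\ne i}F_j(x,\cdot).$$
Then $f+g\ge0$ on $\mathcal E$, with equality on $C$, and $f$ takes a negative value.

If $f=0$ on $C$, then $\operatorname{ri}C$ is sliding by Lemma 2.5, and (3.1) follows.

Otherwise, by Lemma 2.8, $f$ is a nonconstant affine function on $C$. It is then nonconstant on some segment from $x$. So the gradient $W$ of $f|_{\operatorname{ri}C}$ is a nonzero parallel tangent field, and hence is neutral. Let $P$ be the component through $x$ of $\{f=0\}\cap\operatorname{ri}C$. It is totally geodesic with normal field $W$. Thus it is sliding, of dimension $\dim C-1$.

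Since $f(p)=f(x)=0$, the nonzero vector $\log_xp$ is tangent to $P$. Hence $\dim P\ge1$. Also $F_i$ vanishes on $K_i\times K_i$. If $\dim K_i=\dim C$, then Lemma 2.2(2), applied in each variable, would give $F_i=0$ on $C\times C$. This is false, so $\dim K_i\le\dim P$, and (3.1) is proved.

**Step 2.** We deduce the upper bounds. If $s(\Sigma)=0$, then (3.1) gives $K_i=C$ for all $i$. Hence $C=Z$.

Let $s(\Sigma)=1$ and $C\ne Z$, and discard the indices with $K_i=C$. By (3.1), each remaining $K_i$ is $\{p\}$ or an interval of a geodesic line through $p$. If one of them is $\{p\}$, keep it. If two nondegenerate ones lie on different lines, keep those two; they meet only at $p$. Otherwise all lie on one line, and a finite intersection of intervals is the intersection of at most two of them. The defect is at most $2$ in each case.

**Step 3.** We prove the lower bounds. Let $P$ be sliding, of positive dimension, with unit neutral normal field $N$. Fix $o\in P$. In a tubular neighbourhood, choose a smooth function $\tau$ with $\tau=0$ and $\operatorname{grad}\tau=N$ on $P$. Take $B$ and $g$ from Lemma 2.6, applied to $\tau$, and set
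$$\mathcal E=\{y\in B: g(y)-\tau(y)\le0\}.$$
This set is compact and convex, it contains $P\cap B$, and $\tau\ge0$ on it. For a smooth convex function $\phi$ on $B$ with $|\phi|\le1$, define
$$F^\phi(x,y)=\tau(x)\phi(y)-\phi(x)\tau(y)+g(y)-g(x).$$
This bifunction is smooth and antisymmetric. It is convex in $y$, because $\tau(x)\phi$ and $g-\phi(x)\tau$ are convex.

For $x\in P\cap\operatorname{int}B$ we have
$$x\in EP(F^\phi)\iff\phi(x)\le0.\tag{3.2}$$
Indeed, $F^\phi(x,\cdot)=g-\phi(x)\tau$, which is nonnegative on $\mathcal E$ when $\phi(x)\le0$. At $y=\exp_x(tN)$ we have $g(y)=O(t^2)$ and $\tau(y)=t+O(t^2)$. So for small $t>0$ the point $y$ lies in $\mathcal E$, and $F^\phi(x,y)<0$ when $\phi(x)>0$.

Choose distinct points $x_1,\dots,x_l\in P\cap\operatorname{int}B$ at one small distance $\varepsilon$ from $o$. We can take $l=2$ if $\dim P=1$, and any $l$ if $\dim P\ge2$. Put $o_i=\exp_o(-\log_ox_i)$. Then
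$$d(o_i,x_i)=2\varepsilon,\qquad d(o_i,o)=\varepsilon,\qquad d(o_i,x_j)<2\varepsilon\quad(j\ne i).$$
Choose $r<2\varepsilon$ larger than $\varepsilon$ and than all $d(o_i,x_j)$ with $j\ne i$. Define
$$\phi_i=c\,\big(d^2(o_i,\cdot)-r^2\big)\quad(i\le l),\qquad\phi_{l+1}=-1,$$
where $c>0$ is so small that $|\phi_i|\le1/l$ on $B$ for $i\le l$.

Let $F_i=F^{\phi_i}$ for $i\le l+1$. The sum of this family is $(l+1)F^{\bar\phi}$, where the average $\bar\phi$ of the $\phi_i$ is nonpositive. By (3.2), the point $o$ solves every member. The point $x_i$ solves the sum and every member except the $i$-th. Hence all the indices $1,\dots,l$ must be kept, and the defect is at least $l$. ∎

For regular families the answer is always finite and depends only on flat submanifolds.

**Theorem 3.2.** *Let $k=s_0(\Sigma)$.*

1. *Every regular family on $\Sigma$ has defect at most $k$.*
2. *For every regular family and Lebesgue almost every $(\lambda^1,\dots,\lambda^k)\in((0,\infty)^m)^k$,*
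$$Z=C\cap EP(F_{\lambda^1})\cap\dots\cap EP(F_{\lambda^k}).$$
3. *If $k\ge1$, there is a smooth regular family on a closed ball such that no $k-1$ nonnegative combinations, together with the sum, have common solution set $Z$.*

*Consequently, the largest defect of a regular family is exactly $s_0(\Sigma)$.*

*Proof.* Fix $p\in Z\cap\operatorname{int}\mathcal E$, and put $C^\circ=C\cap\operatorname{int}\mathcal E$. This set is convex and contains the half-open segment $[p,x)$ for every $x\in C$. In particular it contains $P=\operatorname{ri}C$.

**Step 1.** We describe the solutions inside $C^\circ$. For $x\in C^\circ$, let $W_i^x=\operatorname{grad}F_i(x,\cdot)$. By Lemmas 2.8 and 2.4(1), $W_i^x$ is a parallel Jacobi field along every segment of $C^\circ$. Define
$$a_i(x)=W_i^x(p)\in T_p\Sigma,\qquad a_\lambda=\sum_i\lambda_ia_i.$$
An interior point minimizes a differentiable convex function exactly when the gradient vanishes there. Transporting the gradient along $[x,p]$, we obtain
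$$C^\circ\cap EP(F_\lambda)=\{x\in C^\circ:a_\lambda(x)=0\}.\tag{3.3}$$
In particular $a_i(p)=0$. Lemma 2.8 also gives
$$F_\lambda(x,y)=\langle a_\lambda(x),\log_py\rangle\qquad(x,y\in C^\circ).\tag{3.4}$$

**Step 2.** We show that each $a_i$ is continuous and affine. For $v\in T_p\Sigma$, the function $\langle a_i(\cdot),v\rangle$ is the infimum, over small $t>0$, of the upper semicontinuous functions $F_i(\cdot,\exp_ptv)/t$. The same holds for $-v$. Hence $a_i$ is continuous.

Let $x$ be the point with parameter $\theta$ on a segment $[x_0,x_1]\subset C^\circ$. Put
$$h=(1-\theta)F_i(x_0,\cdot)+\theta F_i(x_1,\cdot).$$
Lemma 2.8 gives $h(x)=0$. Conditions (A4) and (A2) give $F_i(y,x)\le-h(y)$ for all $y\in\mathcal E$.

Let $v\in T_x\Sigma$ and $y_t=\exp_x(tv)$. For small $0<\varepsilon<\delta$, convexity of $F_i(y_\varepsilon,\cdot)$ yields
$$0\le(\delta-\varepsilon)F_i(y_\varepsilon,x)+\varepsilon F_i(y_\varepsilon,y_\delta)\le-(\delta-\varepsilon)h(y_\varepsilon)+\varepsilon F_i(y_\varepsilon,y_\delta).$$
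Divide by $\varepsilon$ and let $\varepsilon\to0$. By (A3),
$$\delta\langle\operatorname{grad}h(x),v\rangle\le F_i(x,y_\delta).$$
Now divide by $\delta$ and let $\delta\to0$. We get $\langle\operatorname{grad}h(x),v\rangle\le\langle W_i^x(x),v\rangle$. Since $v$ is arbitrary,
$$W_i^x(x)=(1-\theta)W_i^{x_0}(x)+\theta W_i^{x_1}(x).$$
Parallel transport along $[x,p]$ gives $a_i(x)=(1-\theta)a_i(x_0)+\theta a_i(x_1)$.

**Step 3.** We bound the number of independent equations in (3.3). For $\lambda\in\mathbb R^m$ put
$$\mathcal A_\lambda=\{\langle a_\lambda(\cdot),v\rangle:v\in T_p\Sigma\},$$
and let $\mathcal A$ be the span of all these spaces. Its elements are continuous affine functions on $C^\circ$ that vanish at $p$. We claim that one of the following holds:

(a) $\dim\mathcal A\le k$;

(b) $\dim\mathcal A=k+1$, and every nonzero $\mathcal A_\lambda$ with $\lambda\in[0,\infty)^m$ has dimension at least $2$.

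We may assume $\mathcal A\ne0$. Let $E$ be the space of parallel tangent fields on $P$, and let $e=\dim E$. Taking gradients on $P$ embeds $\mathcal A$ in $E$, because $P$ is dense in $C^\circ$. So $\dim\mathcal A\le e$.

Every subspace of $E$ spans an integrable distribution with flat totally geodesic leaves. A leaf belonging to a hyperplane of $E$ is sliding, since a unit field of $E$ orthogonal to the hyperplane is neutral and normal to that leaf. Therefore $e\le k+1$.

Suppose that (a) fails, so that $\dim\mathcal A=e=k+1$. Then a leaf of $E$ is not sliding. It follows that every neutral field along $P$ belongs to $E$. Otherwise its component orthogonal to $E$ would be a nonzero neutral normal field on that leaf.

Now let $a_\lambda(x)\ne0$. The neutral field $\sum_i\lambda_iW_i^x$ is nonzero and tangent to $P$. Hence $F_\lambda(x,y)\ne0$ for some $y\in P$. By (3.4), both $F_\lambda(\cdot,x)$ and $F_\lambda(\cdot,y)$ belong to $\mathcal A_\lambda$. Their values at $x$ and $y$ form a nonzero antisymmetric $2\times2$ matrix, so they are linearly independent. This proves (b).

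**Step 4.** We prove (1) and (2). If $\mathcal B$ is a proper subspace of $\mathcal A$, then $\{\lambda:\mathcal A_\lambda\subset\mathcal B\}$ is a proper linear subspace of $\mathbb R^m$. It has measure zero and omits some coordinate vector.

Choose $\lambda^1,\lambda^2,\dots$ successively so that each enlarges the sum of the preceding spaces $\mathcal A_{\lambda^j}$. By Step 3, this sum reaches $\mathcal A$ after at most $k$ choices. The choices can be made among the coordinate vectors. By Fubini's theorem, almost every $k$-tuple of positive vectors works as well.

For such a choice, put $D=C\cap\bigcap_jEP(F_{\lambda^j})$. Clearly $Z\subset D$, and (3.3) gives $D\cap C^\circ\subset Z$. If $x\in D$, convexity of $D$ gives $[p,x)\subset D\cap C^\circ\subset Z$. Since $Z$ is closed, $x\in Z$. Thus $D=Z$.

**Step 5.** We prove (3). Now let $P$ denote a flat sliding submanifold of dimension $k$, with unit neutral normal field $N$. Fix $o\in P$. Let $u_1,\dots,u_k$ be Euclidean coordinates on $P$ centred at $o$, extended smoothly with zero normal derivatives. Choose $\tau$ with $\tau=0$ and $\operatorname{grad}\tau=N$ on $P$.

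All these functions have neutral gradients along $P$. Take $B$ and $g$ from Lemma 2.6, and shrink $B$ so that $|\tau|,|u_j|\le1$. The $2k$ bifunctions
$$F_j^\pm(x,y)=\pm\big(u_j(x)\tau(y)-\tau(x)u_j(y)\big)+g(y)-g(x)$$
satisfy (A1)–(A4) on $B$. Their sum is $2k(g(y)-g(x))$, so $C=P\cap B$.

At $x\in P\cap\operatorname{int}B$, the gradient of $F_j^\pm(x,\cdot)$ is $\pm u_j(x)N$. Hence $o$ is the only common equilibrium in $P\cap\operatorname{int}B$, and the family is regular. A nonnegative combination imposes on this set one homogeneous linear equation in $(u_1,\dots,u_k)$. Any $k-1$ such equations have solutions other than $o$ arbitrarily near $o$. ∎

**Corollary 3.3.** *Suppose that $\Sigma$ is a symmetric space of rank $r$, or a product of $r$ Hadamard manifolds of negative sectional curvature. Then the largest defect of a regular family is $r-1$. For each regular family, the sum and almost any $r-1$ further positive combinations have common solution set $Z$.*

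*Proof.* In both cases $\Sigma$ contains an $r$-dimensional flat, and its hyperplanes are sliding. So $s_0(\Sigma)\ge r-1$.

Conversely, let $P$ be flat and sliding with normal field $N$. Every plane in $T_oP\oplus\mathbb RN$ has a basis $v,\ w+cN$ with $v,w\in T_oP$, and $R_v(w+cN)=0$. So all these planes have zero curvature. In a symmetric space, such a subspace is tangent to a flat. In a product of negatively curved factors, its projection to each factor has dimension at most one. In either case $\dim P+1\le r$. Apply Theorem 3.2. ∎

We now return to problem (1.2). Recall that a set-valued vector field $A$ is monotone if
$$\langle u,\log_xy\rangle+\langle v,\log_yx\rangle\le0\qquad\text{for all }u\in A(x),\ v\in A(y).$$

**Corollary 3.4.** *Suppose that $s(\Sigma)=0$, as is the case in negative sectional curvature. Let $(\mathcal E;F_1,\dots,F_m)$ be admissible, let $S_i:\mathcal E\to\mathcal E$ be nonexpansive, and let $G+H$ be monotone. Assume $\Theta\ne\emptyset$, and put $Y(x)=-\sum_i\log_xS_i(x)$.*

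1. *A point $x\in\mathcal E$ belongs to $\Theta$ if and only if $0\in(G+H)(x)$ and*
$$\sum_iF_i(x,y)+\langle Y(x),\log_xy\rangle\ge0\qquad\text{for all }y\in\mathcal E.$$
2. *Suppose also that $\mathcal E=\Sigma$ and that every $F_i(x,\cdot)$ is differentiable, with gradient $A_i(x)$ at $x$. Then (1.2) is a single inclusion problem:*
$$\Theta=\Big(G+H+Y+\sum_iA_i\Big)^{-1}(0).$$

*Proof.* Points of $\Theta$ clearly satisfy the stated conditions. For the converses, fix $p\in\Theta$. The law of cosines in nonpositive curvature and the inequality $d(S_ix,p)\le d(x,p)$ give
$$\langle Y(x),\log_xp\rangle\le-\tfrac12\sum_id^2(x,S_ix).\tag{3.5}$$

(1) Take $y=p$. Since $F_i(x,p)\le0$, inequality (3.5) forces $S_ix=x$ for all $i$. Thus $Y(x)=0$ and $x\in C$. Theorem 3.1 gives $x\in Z$.

(2) Let $x\ne p$, and let $b\in(G+H)(x)$ satisfy $b+Y(x)+\sum_iA_i(x)=0$. We have
$$\langle b,\log_xp\rangle\le0,\qquad\langle A_i(x),\log_xp\rangle\le F_i(x,p)\le0.$$
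Together with (3.5), this shows that all these quantities vanish and that $S_ix=x$ for all $i$. By convexity, $F_i(x,\cdot)=0$ on $[x,p]$. By Lemma 2.4(1), $A_i(x)$ extends to a parallel normal Jacobi field along this segment. Since $s(\Sigma)=0$, we get $A_i(x)=0$. Hence $x\in Z$ and $b=0$. ∎

## 4. Examples

**Example 4.1.** Theorems 3.1 and 3.2 give the following worst-case defects.

| $\Sigma$ | Admissible families | Regular families |
|---|---|---|
| $\mathbb R$, or negative sectional curvature | $0$ | $0$ |
| $\mathbb R^2$ | $2$ | $1$ |
| $\mathbb R^n$, $n\ge3$ | $\infty$ | $n-1$ |
| $\mathbb H^n\times\mathbb R$ or $\mathbb H^n\times\mathbb H^n$, $n\ge2$ | $\infty$ | $1$ |
| Positive definite $n\times n$ matrices with the affine invariant metric, $n\ge3$ | $\infty$ | $n-1$ |

In the fourth row, a copy of the first factor is sliding. In the last row, a hyperplane of an $n$-dimensional flat is sliding.

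**Example 4.2.** Identity (1.1) can fail without any flat region. Give $\mathbb R^2$ the complete metric $(1+\zeta^4)^2d\xi^2+d\zeta^2$. Its curvature is $-12\zeta^2/(1+\zeta^4)$, which is negative except on the geodesic $\zeta=0$. That geodesic is sliding. So the two worst-case defects are $2$ and $1$, as in the Euclidean plane.

**Example 4.3.** The sufficient condition of [7] requires that $p\in EP(F)$ and $F(p,x)=F(x,p)=0$ imply $x\in EP(F)$. Theorem 3.1 covers bifunctions that violate it.

Let $\mathcal E$ be the closed unit ball about $o$ in $\mathbb H^n$, and let $p\in\partial\mathcal E$. Put
$$\tau=1-d^2(o,\cdot),\qquad\phi=d^2(p,\cdot),\qquad F(x,y)=\tau(x)\phi(y)-\phi(x)\tau(y).$$
Both $\tau$ and $\phi$ are nonnegative, $\tau$ is concave and $\phi$ is convex. Hence (A1)–(A4) hold. We have $F(p,\cdot)=F(\cdot,p)=0$, so $p\in EP(F)$. However, $F(o,y)=-\frac12$ at the midpoint $y$ of $[o,p]$, so $o\notin EP(F)$.

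**Example 4.4.** Monotone inclusions cannot be added in the same way, even in $\mathbb H^2$. Let $X$ be the Killing field of rotations about $o$. Both $X$ and $-X$ are monotone and vanish only at $o$, while their sum vanishes everywhere. Corollary 3.4(2) therefore depends on the shape of problem (1.2), which has arbitrarily many equilibrium and fixed point problems but only one inclusion.

Differentiability is needed in Corollary 3.4(2) as well. Let $\ell$ be a geodesic line through $o$, and take
$$G=X,\qquad H=0,\qquad S_1=\mathrm{id},\qquad F_1(x,y)=d(y,\ell)-d(x,\ell).$$
Then $\Theta=\{o\}$. At every $x\in\ell$ with $|X(x)|\le1$, the vector $-X(x)$ is normal to $\ell$, and so is a subgradient of $F_1(x,\cdot)$ at $x$. All these points solve the summed inclusion when $A_1$ is read as a subdifferential.
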